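# How many signals can a shrinkage prior resolve? Fixed and learned tails in random-design regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully Bayesian shrinkage is studied in linear regression where the number of signals may be proportional to the sample size $n$. The noise scale has the Jeffreys prior, and the design is random and well conditioned, for instance Gaussian, with $4n\le p\le e^{O(n)}$ columns. We show that a global-local prior with a power tail of index $\alpha\in(0,2)$ resolves about $n/(1+\alpha)$ coefficients. Coefficients beyond this rank put a floor under the posterior error, however small the noise and whatever the prior on the global scale. Below this rank, an oracle inequality holds under a mild prior mass condition. The Horseshoe therefore stops at $n/2$. The global-local-tail (GLT) prior of Lee, Zhao, Pati and Mallick, which learns $\alpha$, satisfies an oracle inequality up to rank $(1-\varepsilon)n$. For $q\asymp n$ strong signals of comparable size and $p/n\to\infty$, the fixed-tail posterior mean passes from collapse to recovery at $n\approx(1+\alpha)q+2q\log(p/n)/\log \mathrm{SNR}$. If $\log\mathrm{SNR}\gg\log\log p$, the GLT posterior mean recovers the signal down to the same threshold with $\alpha=0$, which no estimator can improve.

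## 1. Introduction

Genomic studies regress a response on far more predictors than there are subjects, and the number of predictors that matter need not be small next to the number of subjects. The usual model is

$$
\mathbf y=\mathbf X\beta+\sigma\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N_n(\mathbf 0,\mathbf I_n), \tag{1}
$$

where $\mathbf X$ is $n\times p$ with $p>n$, and both $\beta$ and $\sigma$ are unknown. Write $q$ for the number of nonzero coefficients. Our interest is in moderate sparsity, where $q$ is a fixed fraction of $n$.

Continuous shrinkage priors, above all the Horseshoe [1], are a standard tool for (1). Their theory is most complete for normal means [2, 3]. There the tail of the prior affects constants and higher-order terms of the risk [4, 5]. Wakayama [6] treats a learned global scale together with an unknown variance for orthogonal designs. For $p>n$, the contraction theory of Song and Liang [7] requires $q\log p=o(n)$. At proportional sparsity, Nagano and Hukushima [8] found a recovery transition for the Horseshoe by methods of statistical mechanics.

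Lee, Zhao, Pati and Mallick [9] reported that the Horseshoe estimator can collapse to zero under moderate sparsity. They attributed this to its fixed tail index, argued that other global-local priors share the defect, and proposed the GLT prior, whose tail index is random. Their evidence for this explanation is numerical. Their convergence theorems concern normal means with deterministic hyperparameters, where the Horseshoe attains the same rate. This leaves two questions. Does fixing the tail cost anything that a learned global scale cannot recover? If so, does learning the tail remove the cost?

We answer both in the affirmative, for the random designs and power tails specified in Section 2.

- **(i)** A fixed tail index $\alpha\in(0,2)$ costs $1+\alpha$ observations per signal (Theorem 2.1). The upper and lower bounds are nonasymptotic and do not assume that the true vector is sparse. The lower bound holds for every proper prior on the global scale.
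- **(ii)** The GLT prior, with the hyperprior proposed in [9], costs one observation per signal. Its error bound has an extra factor that grows more slowly than any power of the signal-to-noise ratio (Theorem 3.1 and Corollary 3.2).
- **(iii)** For strong signals of comparable size and $p/n\to\infty$, we locate the collapse of the fixed-tail estimator exactly. When $\log\mathrm{SNR}\gg\log\log p$, the GLT estimator reaches the threshold of the best possible estimator (Theorem 4.2).

In particular, if $q/n$ tends to a limit in $(1/2,1)$, $p/n\to\infty$ and the noise is small enough, then the Horseshoe estimator collapses while the GLT estimator is consistent in relative error.

Several ideas here have precedents. A similar count of exponents governs Student-$t$ error models with an unknown scale, where one outlier offsets a number of observations determined by the degrees of freedom [10, 11]. Phase transitions for sensitivity to noise are known for the Lasso [12]. Wu and Verdú [13] showed that one observation per signal suffices for an optimal decoder that knows the law of the coefficients. Our upper bounds have the form called instance optimality in probability [14], and the growth of minimax risk in very high dimension is due to Verzelen [15]. All-or-nothing transitions were proved in [16] for binary signals under the correctly specified prior. The results below concern default continuous priors, which know neither the sparsity, the size of the signals, nor the noise level.

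Section 2 treats fixed tails and Section 3 learned tails. Section 4 derives the thresholds for collapse, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Fixed tail rule – Capacity of global-local shrinkage priors

### 2.1. Sampling model

The data follow (1) with a deterministic $\beta_0\in\mathbb R^p$ and noise level $\sigma_0>0$. The matrix $\mathbf X$ is random and independent of $\boldsymbol\epsilon$. Its submatrix with columns in $I$ is $\mathbf X_I$, and $\|\cdot\|$ is the Euclidean norm. Fix $K\ge1$.

**Condition (D).** We have $n\ge3$ and $4n\le p\le e^{Kn}$. For all unit vectors $v\in\mathbb R^p$, $v'\in\mathbb R^n$ and all sets $I$ of $2n$ columns:

- $\sqrt n\,\mathbf Xv$ and $\sqrt n\,\mathbf X_I^\top v'$ have Lebesgue densities bounded by $K^n$ and $K^{2n}$, respectively;
- $\mathbb E\exp(n\|\mathbf Xv\|^2/K)\le K^n$.

The columns thus have length of order one, as in [9]. The distributional requirements hold for independent $\mathcal N_p(\mathbf 0,\Sigma/n)$ rows when the eigenvalues of $\Sigma$ are bounded away from zero and infinity. They also hold when $\sqrt n\,\mathbf X$ has i.i.d. centered sub-Gaussian entries with a bounded density. Indeed, a linear combination with unit coefficient vector of independent variables with densities at most $M$ has density at most $\sqrt2M$ [17].

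Let $b_1\ge\dots\ge b_p$ be the absolute values of the entries of $\beta_0$, and put

$$
\operatorname{err}(\beta)=\frac{\|\beta-\beta_0\|}{\sqrt n},\qquad t_k=\Big(\sigma_0^2+\frac1n\sum_{j>k}b_j^2\Big)^{1/2}. \tag{2}
$$

The number $t_k$ is the effective noise level when all but the $k$ largest coefficients are ignored. For a $q$-sparse vector, $t_q=\sigma_0$.

### 2.2. Power-tailed priors and the Horseshoe

All priors in this paper have the form

$$
\beta_j\mid\lambda_j,u,\sigma\sim\mathcal N_1(0,\sigma^2u^2\lambda_j^2),\quad \lambda_j\mid\alpha\sim f_\alpha,\quad (u,\alpha)\sim g,\quad \pi(d\sigma)=d\sigma/\sigma, \tag{3}
$$

with conditional independence over $j$. Here $u$ is the global scale, $\alpha$ is the tail index and $\xi=1/\alpha$ is the shape parameter. The hyperprior $g$ is a probability measure on $(0,\infty)\times(0,2)$ and may depend on $n$ and $p$. Let $\psi_\alpha$ be the density of $\zeta=\lambda Z$, where $\lambda\sim f_\alpha$ and $Z\sim\mathcal N_1(0,1)$ are independent.

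**Condition (T).** For every $\alpha$ used by the prior and every $x\ne0$,

$$
K^{-1}\alpha(1+|x|)^{-1-\alpha}\le\psi_\alpha(x)\le K\alpha\min\{|x|^{-1/10},|x|^{-1-\alpha}\}.
$$

The exponent $1/10$ leaves room for a logarithmic pole at zero.

A *fixed tail rule* is a prior (3) under which $\alpha$ is constant. The Horseshoe takes $\lambda_j$ and $u$ half-Cauchy, and satisfies (T) with $\alpha=1$ (Section A.2). Student-$t$ priors with $\alpha<2$ degrees of freedom are further examples.

The posterior $\Pi(\cdot\mid\mathbf y,\mathbf X)$ is almost surely proper (Section A.1). We denote its mean by $\widehat\beta$.

### 2.3. Restricted capacity of a fixed tail

**Theorem 2.1 (Capacity of a fixed tail).** *Assume (D) and (T) with a fixed $\alpha\in(0,2)$, and let $\varepsilon,\delta\in(0,1)$. There are constants $c,C>0$, depending only on $(K,\alpha,\varepsilon,\delta)$, such that for every $\beta_0$, $\sigma_0$ and $k$, each of the following holds with probability at least $1-\delta^n$.*

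*(a) Suppose $(1+\alpha)k\le(1-\varepsilon)n$ and $g(u^\alpha\ge n/p)\ge e^{-Kn}$. Then*

$$
\Pi\Big(\operatorname{err}(\beta)\le C\,(p/n)^{k/\{n-(1+\alpha)k\}}\,t_k\ \Big|\ \mathbf y,\mathbf X\Big)\ge1-\delta^n .
$$

*If $\varepsilon n\ge2$, then $\operatorname{err}(\widehat\beta)$ obeys the same bound.*

*(b) Suppose $(1+\alpha)k\ge(1+\varepsilon)n$, $\max(1,\alpha)k\le n-1$ and $b_k\ge\sigma_0$. Then, whatever the hyperprior $g$,*

$$
\Pi\big(\operatorname{err}(\beta)\ge c\,b_k\mid\mathbf y,\mathbf X\big)\ge1-\delta^n .
$$

The half-Cauchy hyperprior meets the condition in (a). The upper restriction on $k$ in (b) matters little, since the smallest admissible $k$ gives the strongest conclusion.

When $p/n$ is bounded, the two parts together give

$$
c\,b_{k_+}\le\operatorname{err}(\beta)\le C(\sigma_0+b_{k_-}),\qquad k_\pm\approx(1\pm\varepsilon)\frac n{1+\alpha},
$$

provided $b_{k_+}\ge\sigma_0$. The accuracy of the posterior is thus set by the coefficients of rank near $n/(1+\alpha)$. We call this rank the *capacity* of the prior.

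A heuristic explains the value. A fit at resolution $t$ has likelihood of order $t^{-n}$. To keep the null coefficients below $t$, the prior scale $\sigma u$ must be at most of order $t$. A large signal then lies far in the tail of the prior, which gives it a window of probability at most of order $t^{1+\alpha}$. With $k$ large signals, resolution $t$ receives weight $t^{(1+\alpha)k-n}$. Finer resolution is rewarded only while $(1+\alpha)k<n$.

## 3. Varying tail rule – Capacity of global-local-tail shrinkage priors

### 3.1. General hyperpriors

When $\alpha$ is random, the posterior can lower the price of each signal by making the tail heavier.

**Theorem 3.1 (Capacity of a learned tail).** *Assume (D) and (T). Let $\varepsilon,\delta\in(0,1)$ and $1\le k\le(1-\varepsilon)n$. Choose $H\ge1$ such that*

$$
H\ge\frac1k\sum_{j\le k}\log\Big(1+\frac{b_j}{t_k}\Big),\qquad G:=g\big(H\le\xi\le2H,\ u^\alpha\ge n/p\big)>0. \tag{4}
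$$

*There is $C=C(K,\varepsilon,\delta)$ such that, with probability at least $1-\delta^n$,*

$$
\Pi\Big(\operatorname{err}(\beta)\le C\,\big\{(p/n)^kH^{4n}G^{-2}\big\}^{1/(n-k)}\,t_k\ \Big|\ \mathbf y,\mathbf X\Big)\ge1-\delta^n .
$$

*If $\varepsilon n\ge2$, then $\operatorname{err}(\widehat\beta)$ obeys the same bound.*

The average in (4) is a version of the Hill statistic [18], computed from the true coefficients with threshold $t_k$. The hyperprior has only to put some mass on shapes at least this large.

### 3.2. The GLT prior

The GLT prior [9] draws the local scales from a generalized Pareto distribution with scale $\tau$ and shape $\xi$. In the notation (3) it is

$$
f_\alpha(\lambda)=\alpha(1+\lambda)^{-1-\alpha},\quad u=\tau/\xi,\quad \tau\mid\xi\sim\mathcal{IG}(p/\xi+1,1),\quad \xi\sim\log\mathcal N(\mu,\rho^2)\,\mathcal I_{(1/2,\infty)}. \tag{5}
$$

We hold $\mu$ and $\rho^2$ fixed. Condition (T) holds uniformly in $\alpha$ (Section A.2).

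**Corollary 3.2 (Oracle inequality for the GLT posterior).** *Assume (D), let $\varepsilon,\delta\in(0,1)$ and $1\le k\le(1-\varepsilon)n$, and put $H=3+\log(p+b_1/t_k)$. Under (5), the conclusions of Theorem 3.1 hold with the bound*

$$
\operatorname{err}(\beta)\le H^{C(1+n^{-1}\log H)}\,(p/n)^{k/(n-k)}\,t_k ,
$$

*where $C$ depends only on $(K,\varepsilon,\delta,\mu,\rho^2)$.*

The first factor is at most a fixed power of the logarithm $H$ unless $H>e^n$. A single prior therefore has capacity at least $(1-\varepsilon)n$ for every $\varepsilon>0$. No procedure can resolve more than $n$ arbitrary coefficients, because any $n+1$ columns are linearly dependent.

## 4. Collapsing behavior under varied sparsity level

### 4.1. Fixed dimensions and vanishing noise

The two rules already differ at fixed $n$ and $p$.

**Corollary 4.1.** *Fix $n$, $p$ and a law of $\mathbf X$ satisfying (D). Fix $\beta_0$ with exactly $q$ nonzero entries, where $1\le q<n$, and let $\sigma_0\to0$.*

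*(a) Under the GLT prior, $\mathbb E\,\Pi(\operatorname{err}(\beta)>\eta\mid\mathbf y,\mathbf X)\to0$ for every $\eta>0$. The same holds under the Horseshoe if $q<n/2$.*

*(b) Under the Horseshoe, if $q>n/2$, then*

$$
\lim_{\eta\to0}\ \limsup_{\sigma_0\to0}\ \mathbb E\,\Pi(\operatorname{err}(\beta)\le\eta\mid\mathbf y,\mathbf X)=0 .
$$

### 4.2. Growing dimensions

Let $\Theta(q,b)$ be the set of vectors with exactly $q$ nonzero entries, all with absolute value in $[b,2b]$. Write $S$ for the support of $\beta_0\in\Theta(q,b)$. We consider the limit

$$
n\to\infty,\qquad \frac pn\to\infty,\qquad \frac b{\sigma_0}\to\infty,\qquad \frac qn\to\kappa\in(0,1),\qquad \gamma_n:=\frac{\log(p/n)}{\log(b/\sigma_0)}\to\gamma\in[0,\infty). \tag{6}
$$

The signal-to-noise ratio is of order $(b/\sigma_0)^2$.

We say that $\widehat\beta$ *recovers* if $\|\widehat\beta-\beta_0\|/\|\beta_0\|\to0$ in probability. We say that it *collapses* if $(qb)^{-1}\sum_{j\in S}|\widehat\beta_j|\to0$ in probability. Collapse implies $\sum_{j\in S}(\widehat\beta_j-\beta_{0j})^2\ge\{1-o_P(1)\}\|\beta_0\|^2$. The estimator then does no better on the signals than the zero vector.

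**Theorem 4.2 (Thresholds for collapse and recovery).** *Assume (6), with (D) and (T) holding for a fixed $K$, and let $\beta_0\in\Theta(q,b)$.*

*(a) Consider a fixed tail index $\alpha\in(0,2)$. If $(1+\alpha+\gamma)\kappa>1$, then $\widehat\beta$ collapses, for every sequence of hyperpriors. If $(1+\alpha+\gamma)\kappa<1$ and $g(u^\alpha\ge n/p)\ge e^{-Kn}$, then $\widehat\beta$ recovers.*

*(b) Under the GLT prior, $\widehat\beta$ recovers if $(1+\gamma)\kappa<1$ and $\log\log p=o(\log(b/\sigma_0))$.*

*(c) If $(1+\gamma)\kappa>1$, there is $\eta>0$ such that every estimator $\widetilde\beta$, even one that knows $(q,b,\sigma_0)$, satisfies*

$$
\sup_{\beta_0\in\Theta(q,b)}\mathbb P\big(\|\widetilde\beta-\beta_0\|>\eta\|\beta_0\|\big)\to1 .
$$

Part (c) is a benchmark in the spirit of the lower bounds of Reeves and Gastpar [19]. Under the conditions of the theorem, the thresholds are as follows.

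| Procedure | Critical number of observations per signal |
|---|---|
| Horseshoe | $2+\gamma$ |
| Fixed tail index $\alpha$ | $1+\alpha+\gamma$ |
| GLT prior | $1+\gamma$ |
| Best possible estimator | $1+\gamma$ |

One observation pays for the value of a signal and $\gamma$ for its location. A fixed tail adds exactly $\alpha$.

## 5. Discussion

The results confirm the thesis of [9] for strong signals. A fixed power tail limits the number of signals that the posterior can resolve, no prior on the global scale lifts the limit, and learning the tail does. The effect concerns consistency itself, and it appears only when $q$ is comparable to $n$.

The results have the following limits.

- The constants are not tracked, so the theorems do not rank the two priors at a bounded signal-to-noise ratio. In particular, they do not account for the simulations in [9] with $\mathrm{SNR}=5$ and $q/n$ near $0.1$.
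- The upper bounds stop at the noise level. They do not replace the faster rates known for $q\log p=o(n)$.
- Theorem 2.1(b) concerns posterior draws. Failure of the posterior mean is proved only in the regime (6).
- Condition (D) with a fixed $K$ excludes equicorrelated designs with a fixed positive correlation and growing $p$. Condition (T) excludes slowly varying corrections to the tail, and tails of index zero.
- All statements concern the exact posterior under the Jeffreys prior for $\sigma$. They say nothing about the convergence of a sampler, or about the algorithm in [9] that resets $\mu$ at each iteration.

## Appendix

### A.1. Outline of the proofs

Relabel the coordinates so that $|\beta_{0j}|=b_j$. Write $\theta=(u,\alpha)$, let $\Pi$ be the $\sigma$-finite prior, and put

$$
\mathcal L(\beta,\sigma)=\mathcal N_n(\mathbf y\mid\mathbf X\beta,\sigma^2\mathbf I_n),\qquad m(A)=\int_A\mathcal L\,d\Pi,\qquad r=\{\sigma_0^2+\operatorname{err}(\beta)^2\}^{1/2}.
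$$

The posterior probability of $A$ is $m(A)/m$, where $m$ is the total mass. As a function of $\mathbf y$, the quantity $m$ integrates to $\log2$ over each annulus $\{R\le\|\mathbf y\|\le2R\}$, because $\sigma$ is a scale parameter with prior $d\sigma/\sigma$. Hence $m<\infty$ almost surely.

We bound $m$ from below in probability and $m(A)$ from above in expectation, with $A$ a shell on which the error has a given order. Both bounds are expressed through

$$
Q(z,x)=\mathbb E\exp\{-(z\zeta-x)^2/2\},
$$

which depends on $\alpha$ through $\zeta$. For $t>0$ and $z=\sigma u/t$,

$$
\mathbb 1\{\operatorname{err}(\beta)\le t\}\le e^{n/2}e^{-\|\beta-\beta_0\|^2/(2t^2)},\qquad \mathbb E_\Pi\big[e^{-\|\beta-\beta_0\|^2/(2t^2)}\mid\sigma,\theta\big]=\prod_{j=1}^pQ(z,b_j/t). \tag{A1}
$$

Factors $C^n$ are harmless, but factors $C^p$ must be avoided.

Constants $c,C$ may change from line to line. They depend on $K,\varepsilon,\delta$ and on a number $\bar\alpha\in(0,2)$. We take $\bar\alpha=\alpha$ for a fixed tail and $\bar\alpha=1$ for a learned tail. Since $\delta$ is arbitrary, a bounded number of exceptional events of probability $O(\delta^n)$ may be merged into one of probability $\delta^n$.

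### A.2. Prior analysis

We first verify (T) for $f_\alpha(\lambda)=\alpha(1+\lambda)^{-1-\alpha}$. With $\phi$ the standard normal density,

$$
\psi_\alpha(x)=\int_0^\infty\phi(x/\lambda)\lambda^{-1}f_\alpha(\lambda)\,d\lambda .
$$

Restricting to $1+|x|\le\lambda\le2(1+|x|)$ gives the lower bound. For $s\in\{1/10,1+\alpha\}$ we have $f_\alpha(\lambda)\le\alpha\lambda^{-s}$. Hence $\psi_\alpha(x)\le\alpha|x|^{-s}\int_0^\infty\phi(v)v^{s-1}dv$, which gives the upper bound. The half-Cauchy density is within a factor $2$ of $f_1$, so the Horseshoe also satisfies (T).

Under (T), the density of $z\zeta$ satisfies, for $0\le a\le\alpha$,

$$
K^{-1}\alpha z^\alpha(z+|v|)^{-1-\alpha}\le z^{-1}\psi_\alpha(v/z)\le K\alpha z^a|v|^{-1-a}. \tag{A2}
$$

**Lemma A.1.** *Assume (T) and $p\ge4n$. Let $z>0$ and $x\ge0$.*

*(a) $Q(z,x)$ is nonincreasing in $x$, and $Q(z,0)e^{-x^2/2}\le Q(z,x)\le e^{-\min(1,x^2)/2}$.*

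*(b) $Q(z,0)\le\min\{e^{-c\min(1,z)^\alpha},\,Cz^{-9/10}\}$.*

*(c) For $0\le a\le\alpha$ and $h>0$,*

$$
\mathbb E\big[e^{-(z\zeta-x)^2/2};\,|z\zeta|\ge h\big]\le Cz^ah^{-1-a}.
$$

*Consequently $Q(z,x)\le e^{-x^2/8}+Cz^ax^{-1-a}$.*

*(d) If $\alpha\le\bar\alpha$ and $z^\alpha\le n/p$, then $Q(z,0)\ge e^{-Cn/p}$ and $Q(z,x)\ge c\alpha z^\alpha(1+x)^{-1-\alpha}$.*

*(e) For fixed $\alpha$ and $1\le l\le n$,*

$$
\int_0^\infty(pz^\alpha/n)^l\,Q(z,0)^{2p/3}\,\frac{dz}z\le C^n .
$$

*Proof.* (a) We have $Q(z,x)=\mathbb E[V^{-1/2}e^{-x^2/(2V)}]$ with $V=1+z^2\lambda^2\ge1$. This gives the monotonicity and the lower bound. For $x\le1$ the integrand decreases in $V\ge1$, which gives the upper bound. The case $x>1$ follows by monotonicity.

(b) By (T),

$$
1-Q(z,0)\ge(1-e^{-1/2})\,\mathbb P(|\zeta|\ge1/z)\ge c\min(1,z)^\alpha .
$$

Also $Q(z,0)\le2K\int|v|^{-1/10}e^{-z^2v^2/2}dv=Cz^{-9/10}$.

(c) The expectation is at most $\sqrt{2\pi}$ times the supremum of the density (A2) over $|v|\ge h$. For the second claim take $h=x/2$.

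(d) By (T),

$$
1-Q(z,0)\le\mathbb E\min(1,z^2\zeta^2)\le\frac{4Kz^\alpha}{2-\alpha}.
$$

Also $Q(z,0)\ge e^{-1/2}\mathbb P(|\zeta|\le1/z)\ge c(1-z^\alpha)\ge3c/4$. These two bounds give the first claim. For the second, integrate the lower bound in (A2) over $|v-x|\le1$.

(e) By (b), there is a constant $z_1\ge e$ such that $Q(z,0)\le e^{-cz^\alpha}$ for $z\le z_1$ and $Q(z,0)\le z^{-7/8}$ for $z>z_1$. With $w=pz^\alpha/n$, the first range contributes at most $\alpha^{-1}\int_0^\infty w^{l-1}e^{-cnw}dw\le C^n$. On the second range $\alpha l\le p/2$, so the contribution is at most

$$
(p/n)^n\int_e^\infty z^{-p/12}\frac{dz}z\le(p/n)^ne^{-p/12}\le12^n.\qquad\square
$$

### A.3. Bounds on the marginal likelihood

Conditions (D) and (T) are in force from here on.

**Lemma A.2.** *There is $B=B(K,\delta)\ge1$ such that, for each fixed $v\in\mathbb R^p$ and each fixed $I$ with $|I|=2n$, with probability at least $1-\delta^n$,*

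$$
\|\boldsymbol\epsilon\|^2\le Bn,\qquad\|\mathbf Xv\|^2\le B\|v\|^2,\qquad B^{-1}\mathbf I_n\preceq\mathbf X_I\mathbf X_I^\top\preceq B\mathbf I_n. \tag{A3}
$$

*The event $\mathcal E=\{\max_j\|\mathbf X_j\|\le B,\ \|\mathbf y\|\ge t_0/B\}$ also has probability at least $1-\delta^n$. For each fixed $(\beta,\sigma)$,*

$$
\mathbb E\mathcal L\le C^n\max(\sigma,r)^{-n},\qquad \mathbb E[\mathbb 1_{\mathcal E}\mathcal L]\le C^n\max(\sigma,r)^{-n}\min\Big\{1,\frac{\sigma+\|\beta\|_1}{t_0}\Big\}. \tag{A4}
$$

*Proof.* The upper bounds on norms follow from the exponential moments and Markov's inequality. For the columns we use a union bound over $p\le e^{Kn}$ indices. For $\|\mathbf X_I\|$ we use a union bound over a $1/2$-net of the unit sphere of $\mathbb R^{2n}$, with at most $5^{2n}$ points.

A random vector in $\mathbb R^d$ with density at most $M^d$ has norm at most $\eta\sqrt d$ with probability at most $(CM\eta)^d$. The density of $\mathbf y$ is at most $(C/t_0)^n$, which gives the lower bound on $\|\mathbf y\|$.

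Suppose that $\|\mathbf X_I\|\le B'$ and that $\|\mathbf X_I^\top v'\|\le\eta$ for some unit vector $v'$. Then $\|\mathbf X_I^\top v''\|\le2\eta$ at some point $v''$ of an $(\eta/B')$-net of the unit sphere of $\mathbb R^n$. This has probability at most $(3B'/\eta)^n(C\eta)^{2n}$, which is small enough when $\eta$ is small.

Next, $\mathbb E\mathcal L$ is the density at zero of $\sigma\boldsymbol\epsilon'+\sigma_0\boldsymbol\epsilon-\mathbf X(\beta-\beta_0)$, with $\boldsymbol\epsilon'$ an independent standard normal vector. It is at most the supremum of the density of any one summand, which gives the first bound in (A4). On $\mathcal E$ we have $t_0/B\le\|\mathbf y-\mathbf X\beta\|+B\|\beta\|_1$. Moreover, $\|\mathbf y-\mathbf X\beta\|\,\mathcal L(\beta,\sigma)\le2^n\sigma\mathcal L(\beta,2\sigma)$. The second bound now follows from the first. $\square$

Define

$$
z_\theta=\min\{2Bu,\ (n/p)^{1/\alpha}\}.
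$$

The next lemma covers every value of $u$. When $u$ is small, the residual is absorbed by $\sigma$. When $u$ is large, it is absorbed by $2n$ of the small coefficients.

**Lemma A.3.** *Fix $t\ge\max(\sigma_0,b_{2n+1})$. With probability at least $1-2\delta^n$,*

$$
m\ge(c/t)^n\int_{\{\alpha\le\bar\alpha\}}\alpha^{2n}\prod_{j=1}^pQ(z_\theta,b_j/t)\,g(d\theta).
$$

*Proof.* We use an averaging principle. Suppose $F(\omega)\ge0$ is random, $\ell(\omega)\ge0$ is deterministic and $\nu$-integrable, and $\mathbb P\{F(\omega)<\ell(\omega)\}\le\delta^n$ for each $\omega$. Then $\int F\,d\nu\ge\frac12\int\ell\,d\nu$ with probability at least $1-2\delta^n$. This is Markov's inequality applied to $\int\ell\,\mathbb 1\{F<\ell\}\,d\nu$. We apply it once, jointly over all the variables below.

For each $\theta$ with $\alpha\le\bar\alpha$, restrict to $\sigma=sz_\theta/u$ with $s\in[t,2t]$. This range has Jeffreys measure $\log2$, and $\beta_j/s$ has the law of $z_\theta\zeta$. Put $Q_j=Q(z_\theta,b_j/s)$, so that $Q_j\ge Q(z_\theta,b_j/t)$.

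*Case $z_\theta=2Bu$.* Here $\sigma=2Bs$. On the event (A3) with $v=\beta-\beta_0$,

$$
\|\mathbf y-\mathbf X\beta\|^2\le2Bn\sigma_0^2+2B\|\beta-\beta_0\|^2. \tag{A5}
$$

Thus $\mathcal L\ge(c/t)^ne^{-\|\beta-\beta_0\|^2/(2s^2)}$. By (A1), the prior mean of this bound is $(c/t)^n\prod_jQ_j$.

*Case $z_\theta<2Bu$.* Here $z_\theta^\alpha=n/p$ and $\sigma\le2Bs$. By (A2), the density of $\beta_j/s$ is at least $\omega_0$ times the $\mathcal N_1(0,4B^2)$ density, where $\omega_0=c_1\alpha n/p$ and $c_1$ is a small constant.

We may therefore generate $\beta$ as follows. Each $j>2n$ joins a set $I$ independently with probability $\omega_0$. If it joins, then $\beta_j\sim\mathcal N_1(0,4B^2s^2)$. If it does not, then $\beta_j$ is drawn from the normalized remainder of its density. The first $2n$ coordinates are drawn from their prior.

Let $\beta'$ be $\beta$ with the coordinates in $I$ set to zero. Integrating out those coordinates turns $\mathcal L$ into

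$$
\mathcal N_n(\mathbf y\mid\mathbf X\beta',\ \sigma^2\mathbf I_n+4B^2s^2\mathbf X_I\mathbf X_I^\top).
$$

Keep only the sets with $|I|=2n$. On the event (A3) with $v=\beta'-\beta_0$, the eigenvalues of this covariance lie in $[4Bs^2,Ct^2]$. By (A5) applied to $\beta'$, the density is at least $(c/t)^ne^{-\|\beta'-\beta_0\|^2/(2s^2)}$.

It remains to average the exponential factor. For $j>2n$ we have $b_j\le s$, so $Q_j\ge c$ by Lemma A.1(a,d). Such a coordinate contributes $\omega_0e^{-b_j^2/(2s^2)}\ge\omega_0Q_j/2$ if $j\in I$. If $j\notin I$, it contributes at least $Q_j-\omega_0\ge(1-n/p)Q_j$, provided $c_1$ is small. The total is at least

$$
\binom{p-2n}{2n}(\omega_0/2)^{2n}(1-n/p)^p\prod_jQ_j\ge(c\alpha)^{2n}\prod_jQ_j,
$$

because the binomial coefficient is at least $\{p/(4n)\}^{2n}$. The averaging principle completes the proof. $\square$

**Lemma A.4.** *Suppose $g(\alpha\ge a)=1$ for some $a\in[0,2)$, and let $(1+a)k\le n$. For every $t>0$,*

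$$
\mathbb E\big[\mathbb 1_{\mathcal E}\,m(t/2<r\le t)\big]\le(C/t)^n\{1+\log_+(t/t_0)\}\prod_{j\le k}(1+b_j/t)^{-1-a}.
$$

*Proof.* Fix $\theta$. Put $z=\sigma u/t$, $\bar z=\max(1,z)$, $x_j=b_j/t$ and $h(x)=(1+|x|)^{-1-a}$. By (A1) and (A4), the expected integrand on the shell is at most

$$
(C/t)^n\min(1,t/\sigma)\,e^{-\|\beta-\beta_0\|^2/(2t^2)}\Big\{\min(1,\sigma/t_0)+\sum_{i=1}^p\min(1,|\beta_i|/t_0)\Big\}. \tag{A6}
$$

Lemma A.1(a–c) gives both $Q(z,x)\le C\bar z^ah(x)$ and $Q(z,x)\le C\bar z^{-9/10}$. Use the first bound for $j\le k$, the second for $2n$ further indices, and $Q\le1$ for the rest. Since $ak\le2n/3$ and $n\ge3$, for every $i$ we get

$$
\prod_{j\ne i}Q(z,x_j)\le C^n\bar z^{-3}\prod_{j\le k,\ j\ne i}h(x_j). \tag{A7}
$$

The same bound holds with no index removed. This handles the first term in the braces of (A6), because

$$
\int_0^\infty\min(1,t/\sigma)\min(1,\sigma/t_0)\frac{d\sigma}\sigma\le2+\log_+(t/t_0).
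$$

For the $i$th term of the sum, apply (A7), and then integrate over $\sigma$ and $v=\beta_i/t$. By symmetry, what remains is at most

$$
\int J(v)\min(1,|v|t/t_0)\,e^{-(v-x_i)^2/2}\,dv,\qquad J(v)=\int_0^\infty\bar z^{-3}z^{-2}\psi_\alpha(v/z)\,dz .
$$

Dropping $\bar z^{-3}$ gives $J(v)\le1/(2|v|)$. Hence the range $|v|\le1$ contributes at most $C\{1+\log_+(t/t_0)\}h(x_i)$. For $|v|>1$, Condition (T) gives

$$
J(v)\le K\alpha|v|^{-1-\alpha}\int_0^\infty z^{\alpha-1}\bar z^{-3}dz\le3K|v|^{-1-\alpha}\le Ch(v).
$$

Since $h(v)\le h(x_i)(1+|v-x_i|)^3$, this range contributes at most $Ch(x_i)$. Finally, sum over the $p\le e^{Kn}$ indices, using $h(x_i)\le1$ for $i>k$, and integrate over $\theta$. $\square$

**Lemma A.5.** *Suppose $g(\alpha\ge a)=1$ for some $a\in[0,2)$. Let $k\ge0$ and $d:=n-(1+a)k\ge\varepsilon n$, and put*

$$
W=\int_{\{\alpha\le\bar\alpha\}}\alpha^{3n}z_\theta^{\alpha k}\prod_{j\le k}(1+b_j/t_k)^{a-\alpha}\,g(d\theta).
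$$

*Let $\Lambda\ge1$ satisfy $1+\log\Lambda\le C_1^nW\Lambda^d$. Then, with probability at least $1-\delta^n$,*

$$
m\ge(c/t_k)^n\,W\prod_{j\le k}(1+b_j/t_k)^{-1-a}\quad\text{and}\quad\mathbb E[r^{d/2}\mid\mathbf y,\mathbf X]^{2/d}\le C\Lambda t_k, \tag{A8}
$$

*where $C$ may also depend on $C_1$.*

*Proof.* As $k\le n$, definition (2) gives $t_k\ge\max(\sigma_0,b_{2n+1})$. Apply Lemma A.3 with $t=t_k$. By Lemma A.1(a,d), the product over $j>k$ is at least $e^{-Cn}e^{-n/2}$. Each factor with $j\le k$ is at least $c\alpha z_\theta^\alpha(1+b_j/t_k)^{-1-\alpha}$. This proves the first bound in (A8).

Let $\mathcal E'$ be the event that this bound and $\mathcal E$ both hold. For $R\ge1$ we have $1+b_j/t_k\le R\{1+b_j/(Rt_k)\}$. Since also $t_k\le t_0$, Lemma A.4 gives

$$
\mathbb E\big[\mathbb 1_{\mathcal E'}\,\Pi(Rt_k/2<r\le Rt_k\mid\mathbf y,\mathbf X)\big]\le C^nW^{-1}R^{-d}(1+\log R).
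$$

Summing over $R=2^l\Lambda$ with $l\ge1$ yields

$$
\mathbb E\Big[\mathbb 1_{\mathcal E'}\,\mathbb E\big\{(r/\Lambda t_k)^{d/2}\mid\mathbf y,\mathbf X\big\}\Big]\le1+C^n\sum_{l\ge1}(1+l)2^{-ld/2}\le C^n .
$$

Markov's inequality and $d\ge\varepsilon n$ give the second bound in (A8). $\square$

### A.4. Proofs of the main results

The moment bound in (A8) implies $\Pi(r>C'\Lambda t_k\mid\mathbf y,\mathbf X)\le\delta^n$, by Markov's inequality. If $d\ge2$, it also implies $\operatorname{err}(\widehat\beta)\le C\Lambda t_k$, by Jensen's inequality. Each upper bound therefore reduces to a choice of $\Lambda$. Note that $u^\alpha\ge n/p$ implies $z_\theta^\alpha=n/p$.

#### Proof – Theorem 2.1(a)

Take $a=\alpha$ and $\Lambda=(p/n)^{k/d}$. Then $W\ge c^n(n/p)^k$ and $\log\Lambda\le Kn/\varepsilon$, so Lemma A.5 applies. $\square$

#### Proof – Theorem 2.1(b)

Put $b=b_k$, $\bar Q_j=Q(z_\theta,b_j/(4b))$ and $M_\theta=\prod_j\bar Q_j$. By Lemma A.3, outside an event of probability $2\delta^n$,

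$$
m\ge(c/b)^n\int M_\theta\,g(d\theta). \tag{A9}
$$

Fix $t\le b/4$ and let $A_t=\{t/2<\operatorname{err}(\beta)\le t\}$. We compare the prior mass of $A_t$ given $(\sigma,\theta)$ with $M_\theta$, one coordinate at a time. Write $z=\sigma u/t$, $x_j=b_j/t$ and $w=(z/z_\theta)^\alpha$.

*Large coefficients.* For $j\le k$ we have $b_j\ge b$, and Lemma A.1(a,d) gives

$$
\bar Q_j\ge c\max\big\{e^{-b_j^2/(32b^2)},\ z_\theta^\alpha(b/b_j)^{1+\alpha}\big\}.
$$

Since $x_j^2/8-b_j^2/(32b^2)\ge b^2/(16t^2)$, it follows that

$$
e^{-x_j^2/8}\le C(t/b)^{1+\alpha}\bar Q_j,\qquad z^\alpha x_j^{-1-\alpha}\le Cw(t/b)^{1+\alpha}\bar Q_j .
$$

By Lemma A.1(c), $Q(z,x_j)\le C(1+w)(t/b)^{1+\alpha}\bar Q_j$.

Because $k>n/3$, we have $nt^2<kb^2/4$. Every point of $A_t$ therefore has $|\beta_i|\ge b_i/2$ for some $i\le k$. With this restriction on coordinate $i$, Lemma A.1(c) replaces its factor $1+w$ by $w$.

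*Small coefficients.* For $j>k$ we have $\min(1,x_j^2)\ge b_j^2/b^2$. Lemma A.1(a,d) gives

$$
Q(z,x_j)\le Q(z,0)^{9/10}e^{-b_j^2/(20b^2)}\le Q(z,0)^{9/10}e^{Cn/p}\bar Q_j .
$$

*Conclusion.* Use (A1), a union bound over $i$, and $\frac9{10}(p-k)\ge2p/3$. This gives

$$
\Pi(A_t\mid\sigma,\theta)\le C^n(t/b)^{(1+\alpha)k}M_\theta\,(w+w^k)\,Q(z,0)^{2p/3}.
$$

We claim that, uniformly in $\theta$,

$$
\int_0^\infty\min(1,t/\sigma)^n\,(w+w^k)\,Q(z,0)^{2p/3}\,\frac{d\sigma}\sigma\le C^n .
$$

If $z_\theta=2Bu$, then $w\le(\sigma/t)^\alpha$, and the claim follows from $\alpha k\le n-1$. Otherwise $w=pz^\alpha/n$, and the claim follows from Lemma A.1(e).

The first bound in (A4) now gives

$$
\mathbb E\,m(A_t)\le(C/t)^n(t/b)^{(1+\alpha)k}\int M_\theta\,g(d\theta).
$$

Dividing by (A9) cancels the hyperprior. On the event (A9), the expected posterior mass of $A_t$ is thus at most $C^n(t/b)^{\varepsilon n}$. The sum of these bounds over $t=2^{-l}cb$, $l\ge0$, is at most $\delta^{2n}$ when $c$ is small. The point $\beta_0$ has no mass, and Markov's inequality completes the proof. $\square$

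#### Proof – Theorem 3.1

Take $a=0$, so that $d=n-k$. On the set in (4) we have $1/(2H)\le\alpha\le1$ and $\prod_{j\le k}(1+b_j/t_k)^{-\alpha}\ge e^{-k}$. Hence

$$
W\ge(2H)^{-3n}(n/p)^ke^{-k}G .
$$

Let $\Lambda^d=(p/n)^kH^{4n}G^{-2}$. Then $W\Lambda^d\ge c^nH^n/G$, while $\log\Lambda\le C\{n+\log H+\log(1/G)\}$. Lemma A.5 therefore applies. $\square$

#### Proof – Corollaries 3.2 and 4.1

The number $H$ in Corollary 3.2 satisfies the first inequality in (4). Under (5), $\mathbb E[1/u\mid\xi]=p+\xi$. If $\xi\ge H$, then $\xi\ge3$ and $p\le e^\xi$. With conditional probability at least $1/2$,

$$
1/u\le2(p+\xi)\le2(e^\xi+\xi)\le4^\xi ,
$$

and then $u^\alpha\ge1/4\ge n/p$. The truncated lognormal law gives $[H,2H]$ mass at least $e^{-C\log^2H}$. Thus $G\ge\frac12e^{-C\log^2H}$, and Theorem 3.1 yields Corollary 3.2.

For Corollary 4.1 take $k=q$, so that $t_k=\sigma_0$. The factor involving $H$ in Corollary 3.2 is $\sigma_0^{-o(1)}$. Part (a) follows from that corollary and Theorem 2.1(a), and part (b) follows from Theorem 2.1(b). In each case, let $\sigma_0\to0$ with $\delta$ fixed, and then let $\delta\to0$. $\square$

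#### Proof – Theorem 4.2

Take $\delta=1/2$ throughout. Constants may now depend on $\kappa$ and $\gamma$.

*Recovery in (a) and (b).* Theorem 2.1(a) with $k=q$ bounds the relative error by

$$
C(b/\sigma_0)^{\gamma_nq/\{n-(1+\alpha)q\}-1}.
$$

The exponent has a negative limit when $(1+\alpha+\gamma)\kappa<1$.

For the GLT prior, Corollary 3.2 gives the same bound with $\alpha=0$, multiplied by $H^{C(1+n^{-1}\log H)}$. Here $\log H\le C+\log\log p+\log\log(b/\sigma_0)$, and $(\log\log p)^2/n\to0$ by (D). The extra factor is therefore $(b/\sigma_0)^{o(1)}$.

*Collapse in (a).* Apply Lemma A.5 with $k=0$ and $\Lambda=1$. Here $W=\alpha^{3n}$ for every hyperprior, and $t_0\le3b$. With probability tending to one,

$$
m\ge(c/b)^n,\qquad \Pi(r>C_2b\mid\mathbf y,\mathbf X)\le2^{-n},\qquad\mathbb E[\|\beta\|^2\mid\mathbf y,\mathbf X]\le C_2nb^2. \tag{A10}
$$

Fix $\eta\in(0,1/2)$ and let $N$ be the number of $j\in S$ with $|\beta_j|\ge\eta b$. We show that the posterior probability of $\{N\ge\eta q\}$ tends to zero.

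Consider the shells $\{t/2<r\le t\}$ with $t=2^{-i}C_2b$, $i\ge0$. Since $r\ge\sigma_0$, only those with $t\ge\sigma_0$ are nonempty. Let $1\le l\le q$ and $z=\sigma u/t$. By (A1), Lemma A.1(c) and a union bound over the $l$-subsets of $S$,

$$
\Pi(r\le t,\ N\ge l\mid\sigma,\theta)\le C_\eta^n\,z^{\alpha l}(t/b)^{(1+\alpha)l}Q(z,0)^{p-q}.
$$

Integrate over $\sigma$ with Lemma A.1(e), and use (A4). On the event (A10), the expected posterior mass of $\{t/2<r\le t,\ N\ge l\}$ is at most

$$
C_\eta^n\,(t/b)^{(1+\alpha)l-n}(n/p)^l. \tag{A11}
$$

Let $\nu>0$ be a small constant, and first suppose $t\le\nu b$. Each signal not counted by $N$ contributes at least $b^2/4$ to $\|\beta-\beta_0\|^2\le nt^2$. Hence $N\ge l:=\lceil q-4\nu^2n\rceil$ on the whole shell. Also $n/p=(\sigma_0/b)^{\gamma_n}\le(t/b)^{\gamma_n}$.

Since $(1+\alpha+\gamma)\kappa>1$, there is $\varepsilon'>0$ such that $(1+\alpha+\gamma_n)l-n\ge\varepsilon'n$ for all small $\nu$ and all large $n$. Thus (A11) is at most $C_\eta^n(t/b)^{\varepsilon'n}$, where $C_\eta$ does not depend on $\nu$. Choose $\nu$ so that $C_\eta\nu^{\varepsilon'}\le1/2$. The sum over these shells then tends to zero.

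There are boundedly many shells with $\nu b<t\le C_2b$. For them take $l=\lceil\eta q\rceil$. Then (A11) is at most $C_{\eta,\nu}^n(n/p)^{\eta q}$, which tends to zero because $p/n\to\infty$.

We conclude that $\mathbb E[N\mid\mathbf y,\mathbf X]\le\{\eta+o_P(1)\}q$. Now $\sum_{j\in S}|\beta_j|\le\eta qb+\sqrt N\|\beta\|$. The Cauchy–Schwarz inequality and (A10) give

$$
\frac1{qb}\sum_{j\in S}|\widehat\beta_j|\le\eta+C\{\eta+o_P(1)\}^{1/2},
$$

with $C$ independent of $\eta$. Letting $\eta\to0$ proves collapse.

*Part (c).* Draw $S$ uniformly among the $q$-subsets, and draw the nonzero entries of $\beta_0$ uniformly from $[b,2b]^q$. With probability tending to one, $\|\mathbf y\|\le Cb\sqrt n$ and the least singular value of $\mathbf X_S$ is at least $c$. The latter follows from the net argument of Lemma A.2. That argument now gives the bound $(C/c)^q(Cc)^n$, which tends to zero for small $c$ because $\kappa<1$.

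Condition on $(\mathbf X,S)$, and split $\mathbf y$ into its projections on the span of $\mathbf X_S$ and on the orthogonal complement. When the singular value bound holds, the density of $\mathbf y$ is at most

$$
(2\pi\sigma_0^2)^{-(n-q)/2}\,b^{-q}\det(\mathbf X_S^\top\mathbf X_S)^{-1/2}\le C^n\sigma_0^{-(n-q)}b^{-q}.
$$

If $\|\widetilde\beta-\beta_0\|\le\eta\|\beta_0\|$, then $S$ differs from $\{j:|\widetilde\beta_j|>b/2\}$ in at most $\nu q$ places, where now $\nu=16\eta^2$. For given $(\mathbf y,\mathbf X)$, at most $\{ep/(\nu q)\}^{\nu q}\le C^n(p/n)^{\nu q}$ supports are compatible with this. There are at least $(p/n)^q$ supports in all.

Sum over the compatible supports and integrate over the ball $\|\mathbf y\|\le Cb\sqrt n$, whose volume is at most $(C'b)^n$. The probability that $\|\widetilde\beta-\beta_0\|\le\eta\|\beta_0\|$ is then at most

$$
o(1)+C^n(b/\sigma_0)^{n-q}(n/p)^{(1-\nu)q}=o(1)+C^n(b/\sigma_0)^{\,n-\{1+(1-\nu)\gamma_n\}q}.
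$$

For small $\eta$, the exponent is at most a negative multiple of $n$. Since $b/\sigma_0\to\infty$, the probability tends to zero. The supremum over $\Theta(q,b)$ of the failure probability is at least its average, which proves (c). $\square$
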